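# Optimization with Two Variables per Inequality in Poly-Log Time per Bit of Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear programs with $m$ inequalities, at most two variables per inequality, and an *arbitrary* objective function. Solving them exactly is P-complete. We show that this difficulty is due to precision alone. If the data and the variables are at most $U$ in absolute value, then the program can be solved with additive error $\varepsilon$, in the objective and in the constraints, in deterministic parallel time $\log^{O(1)} m\cdot\log(mU/\varepsilon)$ with $m^{O(1)}$ processors. (Arithmetic operations have unit cost.) The same holds for the dual problem, which includes minimum-cost flow with gains. The algorithm advances along the central path by a factor of $m$ in $O(\log m)$ rounds of bipartite matching, whatever the condition of the matrix. Unless P = NC, no such result holds for three variables per inequality. For programs with explicit bounds on the variables, we obtain exact optima in poly-log time when the data are integers and both data and subdeterminants are quasi-polynomially bounded. We also obtain them in poly-log expected time when the right-hand side and objective of a normalized program carry independent random noise of inverse-polynomial size. With quasi-polynomially many processors, an exactly feasible near-optimal point of a bounded region can be found in time independent of the coefficients.

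## 1. Introduction

Linear programming is hard for P [6], so fast parallel algorithms can be expected only for special classes. Lueker, Megiddo and Ramachandran [21] studied the class with at most two variables per inequality. They showed that feasibility can be decided in poly-log time with quasi-polynomially many processors, and that an objective with two nonzero coefficients can be optimized at a similar cost. They also showed that with a general objective the problem is P-complete. The general objective is the case of most interest, since its dual is the minimum-cost flow problem with gains. It is difficult even sequentially: a strongly polynomial algorithm was found only in 2024 [4]. In this paper we ask how much of it can be parallelized.

Our model, as in [21], is the concurrent-read-exclusive-write PRAM with unit-cost arithmetic and comparisons. The lengths of the numbers are discussed in Section 6. Throughout, $A$ is an $m\times n$ matrix with rows $a_e$, where $m\ge\max(n,2)$. Also $U\ge1$ bounds the absolute values of all the data, and $0<\varepsilon<1$. Consider the program

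$$\text{maximize } c\cdot x\quad\text{subject to}\quad Ax\le b,\quad x\in[-U,U]^n. \tag{1}$$

To *solve it to accuracy* $\varepsilon$ means either to report correctly that it is infeasible, or to find $x\in[-U,U]^n$ that violates no inequality by more than $\varepsilon$ and has $c\cdot x\ge c\cdot x'-\varepsilon$ for every feasible $x'$. Two consequences of known theorems show what can be hoped for. (For results related to the first, see [16].)

**Proposition 1.1.** *With three variables per inequality, solving (1) to accuracy $\varepsilon$ is hard for P, even if $U=1$ and $1/\varepsilon$ is written in unary.*

*Proof:* By Goldwasser, Kalai and Rothblum [9], every language in P has a public-coin interactive proof whose verifier uses logarithmic space and polynomial time $t$. The best prover is accepted with probability $v\ge2/3$ on members and $v\le1/3$ on other inputs. Take a variable $x_q$ for each configuration $q$ of the verifier, including a clock. If $q$ has successors $q',q''$, require $x_q\ge(x_{q'}+x_{q''})/2$ when $q$ tosses a coin, and $x_q\ge x_{q'}$, $x_q\ge x_{q''}$ otherwise. Require $x_q\ge1$ at accepting configurations and $x_q\ge0$ at rejecting ones. Minimize the variable of the initial configuration. The optimal acceptance probabilities are feasible. By this fact and backward induction, a solution of accuracy $\varepsilon$ has value between $v-(t+1)\varepsilon$ and $v+\varepsilon$. Take $1/\varepsilon=10(t+1)$. ∎

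**Proposition 1.2.** *The value $v$ of a maximum flow, in a network with integer capacities $u_{ij}$ of total $C$, can be found by solving a program (1) with two variables per inequality and $U=C$ to accuracy $1/(8C)$.*

*Proof:* Let $s$ be the source and $t$ the sink. Minimize $\sum u_{ij}(z_{ij}-x_j)$ subject to $z_{ij}\ge x_i$, $z_{ij}\ge x_j$, $x_s\ge1$, $x_t\le0$. A minimum cut gives a feasible point of value $v$. Integrating over the cuts $\{i:x_i\ge\theta\}$ shows that a solution of accuracy $\varepsilon$ has value at least $(1-2\varepsilon)v-\varepsilon C$. Hence its value rounds to $v$. ∎

Maximum flow is P-complete [8]. So with two variables per inequality and polynomially many processors, the time cannot be polynomial in $\log m$ and $\log\log(U/\varepsilon)$ unless P = NC. Moreover, when $U/\varepsilon$ is polynomial, the problem still contains bipartite matching. We prove that it is then no harder than bipartite matching, which was recently placed in NC [2].

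We treat three problems, always with at most two nonzeros in each row of $A$. Below, $\kappa$ is an absolute constant, the exponent in the parallel time for matching.

(i) **Optimization to a given accuracy.** This is the main result. Program (1) can be solved to accuracy $\varepsilon$ in time $O(\log^\kappa m\,\log(mU/\varepsilon))$ with $m^{O(1)}$ processors. So can the problem of minimizing $b\cdot f$ subject to $A^Tf=c$, $0\le f\le u$ (Theorem 6.2 and Corollary 6.3).

(ii) **Exact feasibility.** If the feasible region is nonempty and bounded, we can find a point of it whose value is within $\varepsilon\omega$ of the optimum. Here $\omega$ is the range of the objective over the bounding box of the region. The time is $\log^{O(1)}m\cdot\log(2/\varepsilon)$, with $m^{O(1)}n^{O(\log n)}$ processors (Theorem 7.1).

(iii) **Exact optimization.** Suppose the inequalities include both bounds on each variable. For integer data with subdeterminants of $A$ at most $\Delta$, an optimum is found in time $O(\log^\kappa m\,\log(mU\Delta))$ (Theorem 8.3). For any $A$ with normalized rows, and independent entries of $b,c$ in $[-1,1]$ with densities at most $\sigma$, the expected time is $O(\log^\kappa m\,\log(m\sigma))$ (Theorem 8.4). Both algorithms use $m^{O(1)}$ processors.

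The best earlier bounds for (i) known to us come from interior-point methods, which take about $\sqrt m\log(U/\varepsilon)$ or $\sqrt n\log(U/\varepsilon)$ successive steps [5, 19, 15]. The method of Luby and Nisan [20] takes time polynomial in $1/\varepsilon$ and requires nonnegative data. For ordinary flows, one can combine matching with bit scaling [17, 22]. For general coefficients, Hochbaum and Naor [11] (see also [10]) reduce monotone problems on a grid to minimum cuts. This leads to a number of processors polynomial in $U/\varepsilon$. Refining the grid step by step calls for a proximity theorem, and that of [12] loses a factor of the largest subdeterminant, which here can be exponential.

Our algorithm refines along the central path instead. A long step amounts to minimizing a sum of well-behaved convex functions of two-variable linear forms, whose coefficients may be of wildly different sizes. The core of the paper (Sections 4 and 5) constructs, for each variable, a polynomially long list of values from which a near-minimizer can be chosen. One minimum cut then makes the choice. The exponent in our processor bound is very large, and we have not tried to reduce it.

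## 2. Preliminaries

Matrix inversion, least squares, and the selection of a maximal independent set of columns take $O(\log^2m)$ time with polynomially many processors [3, 13]. So do sorting and connected components. We also need the following.

**Theorem 2.1** (Chatterjee, Ghosh, Gurjar, Raj and Thierauf [2]; see also [18]). *Deciding whether a bipartite graph has a perfect matching is in NC.*

Maximum flow values for capacities written in unary reduce to this problem [17]. A minimum cut is obtained from such values: its source side can be taken to be the vertices from which a new arc to the sink would increase the flow. We fix $\kappa\ge1$ so that a minimum cut in a network of unary size $N$ can be found in $O(\log^\kappa N)$ time with $N^{O(1)}$ processors.

We regard variables as vertices and two-variable rows as edges. A path of inequalities is *admissible* if each inner variable has opposite signs in its two inequalities. Eliminating the inner variables then gives one inequality, the *resultant*. The next result is used only in Section 7.

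**Theorem 2.2** (Lueker, Megiddo and Ramachandran [21, Sections 4 and 5]). *Given a feasible system with two variables per inequality, the following can be computed in $O((\log m+\log^2n)\log^2n)$ time with $mn^{O(\log n)}$ processors: a solution; the range of each variable; and, for all $i\ne j$, a polygon $Q_{ij}$ that contains the projection of the feasible region on $(x_i,x_j)$ and satisfies the resultants of all admissible simple paths from $x_i$ to $x_j$.*

**Definition 2.3.** Let $N\ge10$ be an integer. A *penalty problem of size $N$* is given by a function

$$F(x)=\sum_e\varphi(M_ex-r_e)$$

with the following properties:

(i) The matrix $M$ has at most $N$ rows $M_e$, at most $N$ columns, and at most two nonzeros per row.

(ii) $|r_e|\le N$ for all $e$.

(iii) $\varphi$ is convex and piecewise linear, with at most $N$ pieces and with slopes in $[-N,N]$. Also $\varphi(0)=0$ and $\varphi(y)\ge\max(0,|y|-N)$.

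A *solution* is a point $x$ with $F(x)\le\min F+1/N$.

Nothing is assumed about the magnitudes of the entries of $M$. A problem of size $N$ is also a problem of any larger size. If every argument of $\varphi$ changes by at most $\gamma$, then $F$ changes by at most $N^2\gamma$. Also $F(0)\le N^3$ and $\|Mx\|_1\le F(x)+2N^2$, so

$$F(x)\le F(0)\quad\Longrightarrow\quad\|Mx\|_1\le2N^3. \tag{2}$$

By convexity, if the numbers $y_k$ are all nonnegative or all nonpositive, then

$$\sum_k\big(\varphi(y+y_k)-\varphi(y)\big)\le\varphi\Big(y+\sum_ky_k\Big)-\varphi(y). \tag{3}$$

We apply (3) to the following decomposition. Given a graph whose edges $e=ij$ have weights $w_e>0$, the *variation* of a vector $z$ is $\|z\|_w=\sum_ew_e|z_i-z_j|$. Let $\theta_0<\theta_1<\cdots$ be the distinct entries of $z$. For $p\ge1$, the $p$th *layer* of $z$ is $\theta_p-\theta_{p-1}$ times the indicator vector of $\{i:z_i\ge\theta_p\}$. Thus $z$ is a constant vector plus the sum of its layers. An edge *crosses* a layer if the layer has different values at its ends. Across any one edge, the differences of all the layers have the same weak sign. Hence $\|z\|_w$ is the sum of the variations of the layers, and we have the following.

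**Proposition 2.4.** *A sum of distinct layers of $z$, each crossed by an edge of weight at least $W$, has all its entries in $[0,\|z\|_w/W]$.*

## 3. Minimizing over lists

A row is *monotone* if it has the form $\alpha x_i-\beta x_j$ with $\alpha,\beta\ge0$. A row with fewer than two nonzeros is written this way with $i=j$ and $\alpha\beta=0$. The next construction is essentially known [11, 14, 1]. We give it because we need the capacity of a cut to equal $F$ itself, with no large additive constant.

**Proposition 3.1.** *Let $F$ be as in Definition 2.3, with monotone rows but with $r$ arbitrary. Let $S\ge N$ be an integer. Restrict each variable to a given list of at most $S$ numbers, and suppose the restricted minimum of $F$ is at most $S$. Then a point within $1/S$ of that minimum can be chosen from the lists in $O(\log^\kappa S)$ time with $S^{O(1)}$ processors.*

*Proof:* If the list of $x_i$ has $k$ members, create nodes $(i,1),\dots,(i,k+1)$. Identify the first with the source and the last with the sink, and add arcs of infinite capacity from $(i,p+1)$ to $(i,p)$. Finite cuts correspond to choices from the lists: $x_i$ takes its $P$th smallest value when exactly $(i,1),\dots,(i,P)$ are on the source side.

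We have $\varphi(y)=\varphi(\max(y,0))+\varphi(-\max(-y,0))$. So $F$ is a sum of terms $\chi(\alpha x_i-\beta x_j-r)$, where $\alpha,\beta\ge0$ and $\chi$ is nonnegative, nondecreasing and convex. Consider one term, and let its two lists have lengths $k$ and $l$. Let $g(p,q)$ be its value at the $p$th value of $x_i$ and the $q$th value of $x_j$. Put $g(0,\cdot)=g(\cdot,l+1)=0$. For $1\le p\le k$ and $1\le q\le l$, add an arc from $(i,p)$ to $(j,q+1)$ of capacity

$$g(p,q)-g(p-1,q)-g(p,q+1)+g(p-1,q+1).$$

This is nonnegative by convexity when $p>1$ and $q<l$, and by monotonicity or nonnegativity otherwise. The choice $(P,Q)$ cuts the arcs with $p\le P$ and $q\ge Q$, whose capacities telescope to $g(P,Q)$. Thus every finite cut has capacity $F(x)$.

Let $E$ be the number of arcs. Truncate all capacities at $S+1$, and round them down to multiples of $1/(SE)$. The network now has polynomial unary size. Its minimum cut has capacity at most $S$, so it contains no truncated arc. Rounding has lowered its capacity by at most $1/S$. ∎

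## 4. Weighted differences

We first solve penalty problems whose rows are multiples of differences. The multipliers may lie on many scales, so no single grid will do. However, each scale interacts appreciably only with its neighbors, and this lets us improve all scales at once.

**Proposition 4.1.** *Suppose each row of a penalty problem of size $N$ has the form $w_e(x_i-x_j)$ with $w_e>0$. Then a solution $h$ with $F(h)\le F(0)$ can be found in $O(\log^{\kappa+1}N)$ time with $N^{O(1)}$ processors.*

*Proof:* Put $K=N^9$. Let $W_1$ be the least weight, and let $W_{k+1}$ be the least weight that is at least $KW_k$. An edge has *level* $k$ if $W_k\le w_e<KW_k$. There are at most $N$ levels, and they can be found by sorting and pointer doubling.

A *$k$-move* is a vector whose entries are multiples of $1/(K^2W_k)$ in $[0,N^4/W_k]$, and which has equal entries at the ends of every edge of level above $k$. We start with $h=0$ and repeat the following round $\lceil5\lg N\rceil$ times.

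1. For all $k$ in parallel, find a $k$-move $p^k$ that minimizes $F(h+p^k)$ to within $1/K$.
2. Put $h'=h+\frac12\sum_kp^k$. If $F(h')<F(h)$, replace $h$ by $h'$.

After the edges of level above $k$ are contracted, Step 1 is an instance of Proposition 3.1. Indeed, the lists have $N^4K^2+1$ members, and the zero move has value $F(h)\le N^3$.

Let $x^*$ minimize $F$, and put $z=x^*-h$. By (2), $\|z\|_w\le N^4$. Let $z^k$ be the sum of the layers of $z$ for which the highest level of a crossing edge is $k$. Layers crossed by no edge do not affect $F$. So (3), applied to each edge, gives

$$\sum_k\big(F(h+z^k)-F(h)\big)\le F(x^*)-F(h). \tag{4}$$

By Proposition 2.4, rounding $z^k$ down to multiples of $1/(K^2W_k)$ produces a $k$-move. The rounding does not affect edges of level above $k$, and it changes the argument of any other edge by at most $1/K$. Hence

$$F(h+p^k)\le F(h+z^k)+2N^2/K. \tag{5}$$

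Now fix an edge $e$ of level $l$. Put $y_k=M_ep^k$, with $y_k=0$ if there is no level $k$, and put $g(y)=\varphi(M_eh-r_e+y)-\varphi(M_eh-r_e)$. For $k<l$ we have $y_k=0$. For $k\ge l+2$ we have $w_e<W_{l+1}\le W_k/K$, so $|y_k|\le N^4/K$. Convexity and the bound on the slopes give

$$g\Big(\tfrac12\sum_ky_k\Big)\le\tfrac12g(y_l)+\tfrac12g(y_{l+1})+\frac{N^6}{2K}\le\tfrac12\sum_kg(y_k)+\frac{N^6}{K}.$$

Summing over the edges and using (4) and (5), we obtain

$$F(h')-F(h)\le\tfrac12\sum_k\big(F(h+p^k)-F(h)\big)+\frac{N^7}{K}\le\tfrac12\big(F(x^*)-F(h)\big)+\frac2{N^2}.$$

Thus each round halves the error, up to an additive $2/N^2$. The initial error is at most $N^3$, so the final one is at most $1/N^2+4/N^2\le1/N$. ∎

## 5. Arbitrary coefficients

We next show that, after the variables are rescaled, every monotone row is a weighted difference plus a bounded term. Rescalings that bring flows with gains closer to ordinary flows were used for other purposes in [5, 15].

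**Proposition 5.1.** *Let $M$ have monotone rows and independent columns. With one matrix inversion we can find a positive scaling of the columns after which $\|x\|_\infty\le\|Mx\|_1$ for all $x$, and every row has the form*

$$M_ex=w_e(x_i-x_j)+d_ex_i,\qquad w_e\ge0,\quad|d_e|\le1. \tag{6}$$

*Proof:* Let $L=(M^TM)^{-1}M^T$, with rows $L_i$, and put $\rho_i=\|L_i\|_\infty>0$. Since $x=LMx$, we have $|x_i|\le\rho_i\|Mx\|_1$. The matrix $ML$ is an orthogonal projection, so its entries lie in $[-1,1]$. If $M_ex=\alpha x_i-\beta x_j$, then row $e$ of $ML$ is $\alpha L_i-\beta L_j$. The triangle inequality gives

$$|\alpha\rho_i-\beta\rho_j|\le\|\alpha L_i-\beta L_j\|_\infty\le1.$$

Take $x_i/\rho_i$ as the new variables, with $w_e=\beta\rho_j$ and $d_e=\alpha\rho_i-\beta\rho_j$. ∎

At a minimizer, variables joined by edges of large weight are nearly equal. The terms $d_ex_i$ on those edges therefore depend, in effect, on a single number $t$ for each such group of variables. We try every value of $t$ on a grid, and use the answers to build the lists.

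**Theorem 5.2.** *Every penalty problem of size $N$ can be solved in $O(\log^{\kappa+1}N)$ time with $N^{O(1)}$ processors.*

*Proof:* We first make the rows monotone by the doubling device used in [10]. Introduce two copies $x',x''$ of the variables. Replace a row $\alpha x_i+\beta x_j$ by two rows with the same $r_e$:

$$\begin{aligned}&\alpha x'_i+\beta x'_j\ \text{ and }\ -\alpha x''_i-\beta x''_j&&\text{if }\alpha\beta\le0,\\&\alpha x'_i-\beta x''_j\ \text{ and }\ -\alpha x''_i+\beta x'_j&&\text{if }\alpha\beta>0.\end{aligned}$$

By convexity the new function is at least $2F((x'-x'')/2)$, with equality when $x''=-x'$. So it suffices to solve the new problem, and we rename its size $2N$ as $N$. Next, keep a maximal independent set of columns and fix the other variables at zero. This preserves the range of $M$. (If $M=0$ there is nothing to do.) Finally, apply Proposition 5.1. By (2), a minimizer $x^*$ now satisfies $\|x^*\|_\infty\le\|Mx^*\|_1\le2N^3$.

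Call a row *heavy* if $w_e\ge N^{10}$, and *light* otherwise. In the rest of the proof, components and variation refer to the graph of heavy edges. Choose a root in each component.

Let $\Gamma$ be the set of multiples of $N^{-5}$ in $[-2N^3,2N^3]$. For each $t\in\Gamma$, consider

$$G_t(h)=\sum_{e\text{ heavy}}\varphi\big(w_e(h_i-h_j)+d_et-r_e\big).$$

Since $|r_e-d_et|\le N^4$, this is a penalty problem of size $N^4$. For all $t$ in parallel, use Proposition 4.1 to find $h^t$ with

$$G_t(h^t)\le\min G_t+N^{-4},\qquad G_t(h^t)\le G_t(0)\le N^6.$$

Then $\|h^t\|_w\le N^6+N^2+N^5\le2N^6$. Shift $h^t$ on each component so that it vanishes at the root. This leaves $G_t$ unchanged and gives $\|h^t\|_\infty\le1$.

The list of $x_i$ consists of all numbers $h^t_i+\lambda$, where $t\in\Gamma$ and $\lambda$ is a multiple of $N^{-29}$ in $[-N^4,N^4]$. We claim that some $x$ chosen from these lists has

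$$F(x)\le F(x^*)+8N^{-3}. \tag{7}$$

Given the claim, Proposition 3.1 with $S=N^{43}$ completes the algorithm.

To prove (7), first note that (6) gives $\|x^*\|_w\le2N^3+2N^4\le N^5$. So $x^*$ varies by at most $N^{-5}$ on each component $C$, and there is $t_C\in\Gamma$ with

$$|x_i^*-t_C|\le2N^{-5}\qquad(i\in C). \tag{8}$$

Let $h$ agree with $h^{t_C}$ on each $C$. Define $G$ like $G_t$, using $t_C$ on the edges of $C$. Each $G_t$ is a sum of independent functions, one per component, so $h^t$ is within $N^{-4}$ of the minimum on each of them. Therefore

$$G(h)\le\min G+N^{-3}. \tag{9}$$

Put $z=x^*-h$, so that $\|z\|_w\le N^5+2N^7\le N^8$. Let $z''$ be the sum of the layers of $z$ that are crossed by an edge of weight at least $N^{24}$, and put $z'=z-z''$. By Proposition 2.4, $\|z''\|_\infty\le N^{-16}$. Although $z''$ is small, it can have a large effect on individual edges. Nevertheless it can be discarded, because (3) and (9) give

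$$G(h+z')\le G(h+z)+G(h)-G(h+z'')\le G(x^*)+N^{-3}.$$

Round $z'$ down to multiples of $N^{-29}$, add $h$, and call the result $x$. Then $\|x-x^*\|_\infty\le2N^{-16}$. In particular $\|x-h\|_\infty\le N^4$, so $x$ is chosen from the lists. On an edge of weight at least $N^{24}$ the vector $z'$ has equal entries, so rounding has no effect there. On any other heavy edge, rounding changes the argument by at most $N^{-5}$. Hence $G(x)\le G(x^*)+2N^{-3}$.

By (8), the heavy part of $F$ differs from $G$ by at most $2N^{-3}$ at $x^*$, and by at most $3N^{-3}$ at $x$. Between $x^*$ and $x$, the argument of a light row changes by at most $(2N^{10}+1)\cdot2N^{-16}\le N^{-5}$. So the light part of $F$ changes by at most $N^{-3}$. These errors add up to (7). ∎

## 6. Optimization problems

Consider maximizing $c\cdot x$ subject to $Ax\le b$, where $A$ has rank $n$. Write $s(x)=b-Ax$. Following Roos and Vial [23], for $\mu>0$ we call $x$ *$\mu$-central* if $s(x)>0$ and some $f$ with $A^Tf=c$ satisfies

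$$\Big(\sum_e\big(s_e(x)f_e/\mu-1\big)^2\Big)^{1/2}\le\tfrac12. \tag{10}$$

Given such an $x$, a suitable $f$ can be found by least squares. It is positive, and $b\cdot f-c\cdot x=s(x)\cdot f\le3m\mu/2$. The classical Newton step reduces $\mu$ by a factor $1-\Theta(1/\sqrt m)$. Theorem 5.2 permits a much longer step.

**Proposition 6.1.** *Let $A$ have rank $n$ and at most two nonzeros per row, and let $m\ge10$. From a $\mu$-central point, a $(\mu/m)$-central point can be computed in $O(\log^{\kappa+1}m)$ time with $m^{O(1)}$ processors.*

*Proof:* Let $x,f$ satisfy (10), and put $\mu'=\mu/m$. For a displacement $\xi$, put $\tau_e=f_es_e(x+\xi)/\mu'$. Then $\tau=\tau^0+M\xi$, where $M_e=-f_ea_e/\mu'$ and $m/2\le\tau^0_e\le3m/2$.

Let $\psi(y)=y-1-\ln y$. On the positive part of the affine space $\tau^0+\operatorname{range}M$, the function $\sum\psi(\tau_e)$ attains its minimum at some $\tau^*$. The gradient $(1-1/\tau^*_e)_e$ is orthogonal to the range of $M$. It follows that $f^*_e=f_e/\tau_e^*$ satisfies $A^Tf^*=c$. Taking the inner product of the gradient with $\tau^*-\tau^0$ also gives

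$$\sum_e\tau_e^*+\sum_e\tau^0_e/\tau^*_e=m+\sum_e\tau_e^0\le2m^2.$$

Hence $1/(4m)\le\tau_e^*\le2m^2$.

Let $\bar\psi$ equal $\psi$ on $I=[1/(8m),4m^2]$ and continue along the tangents outside $I$. The gradient at $\tau^*$ is unchanged. So for every $\tau$ in the affine space,

$$\sum_e\bar\psi(\tau_e)-\sum_e\bar\psi(\tau_e^*)=\sum_e\big(\bar\psi(\tau_e)-\bar\psi(\tau_e^*)-\bar\psi'(\tau_e^*)(\tau_e-\tau_e^*)\big). \tag{11}$$

Every term on the right is nonnegative. The interval $I$ contains $\tau_e^*\pm m^{-3}$, and $\psi''\ge1/(16m^4)$ on $I$. So a term with $|\tau_e-\tau_e^*|\ge m^{-3}$ is at least $m^{-10}/32$.

We now approximate $2\bar\psi(1+y)$ by a piecewise linear function $\varphi(y)$ with $\varphi(0)=0$. Divide $I$ at the multiples of $1/(8m^{21})$. When $1+y$ lies in a subinterval with midpoint $\theta$, give $\varphi$ the slope $2(1-1/\theta)$. Outside $I$, use the slopes of $2\bar\psi$. The error in the slope is at most $8m^{-19}$ on $I$ and is zero elsewhere, so

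$$|\varphi(y)-2\bar\psi(1+y)|\le32m^{-17}\le m^{-15}.$$

The function $\varphi$ is convex and nonnegative. Its slopes are at most $16m$ in absolute value, and the two outer slopes are at least $1$ in absolute value. Hence $F(\xi)=\sum\varphi(M_e\xi+\tau_e^0-1)$ is a penalty problem of size $m^{25}$.

Let $\xi$ be a solution, found by Theorem 5.2. For the corresponding $\tau$, the left side of (11) is at most $2m^{-14}<m^{-10}/32$. Therefore $|\tau_e-\tau_e^*|<m^{-3}$ for all $e$. In particular $s(x+\xi)>0$, and

$$\big|s_e(x+\xi)f_e^*/\mu'-1\big|=|\tau_e/\tau_e^*-1|\le4/m^2.$$

Thus $x+\xi$, $f^*$ and $\mu'$ satisfy (10), even with $1/4$ in place of $1/2$. ∎

To obtain a starting point, we use a pair of problems that are always feasible. Given a positive vector $u$ and a number $R>0$, define

$$\begin{aligned}\operatorname{val}(x)&=c\cdot x-\sum_eu_e\max(0,\,a_e\cdot x-b_e),&&x\in[-R,R]^n,\\ \operatorname{cost}(f)&=b\cdot f+R\,\|c-A^Tf\|_1,&&0\le f\le u.\end{aligned}$$

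On these domains, $\operatorname{val}(x)\le c\cdot x-f\cdot(Ax-b)\le\operatorname{cost}(f)$.

**Theorem 6.2.** *Let $A$ have at most two nonzeros per row. Let $R$ and the entries of $A,b,c,u$ be at most $U$ in absolute value. Then $x\in[-R,R]^n$ and $0\le f\le u$ with $\operatorname{cost}(f)-\operatorname{val}(x)\le\varepsilon$ can be found in $O(\log^\kappa m\,\log(mU/\varepsilon))$ time with $m^{O(1)}$ processors.*

*Proof:* By scaling rows and variables, assume that $R=1$ and all $u_e=1$. The data are then at most $U^3$. By adding zero rows, assume $m\ge4$. Write $a_e\cdot x=\alpha_ex_{i(e)}+\beta_ex_{j(e)}$, and consider

$$\begin{aligned}\text{Maximize}\quad&c\cdot x+\sum_e(z_e-\beta_ex_{j(e)})\\ \text{subject to}\quad&\alpha_ex_{i(e)}+z_e\le b_e,\qquad z_e-\beta_ex_{j(e)}\le0,\\&x_i\le1,\qquad-x_i\le1.\end{aligned}$$

This program has full column rank and $m'=2m+2n$ inequalities, each with at most two variables. At a feasible point its objective is at most $\operatorname{val}(x)$. Let $f,g,p,q\ge0$ be the multipliers of the four groups of inequalities. The dual constraints are equivalent to

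$$f_e+g_e=1,\qquad A^Tf+p-q=c.$$

So the dual objective $b\cdot f+\sum(p_i+q_i)$ is at least $\operatorname{cost}(f)$.

Put $\mu=m'^2U^3$ and $v=c-\frac12A^T\mathbf 1$. Take

$$x=0,\quad z_e=-2\mu,\quad f_e=g_e=\tfrac12,\quad p_i=\mu+v_i/2,\quad q_i=\mu-v_i/2.$$

The products of slacks and multipliers are $\mu+b_e/2$, $\mu$ and $\mu\pm v_i/2$. Each is within $m'U^3/2$ of $\mu$, so the point is $\mu$-central. Apply Proposition 6.1 until $3m'\mu/2\le\varepsilon$. This takes $O(\log(mU/\varepsilon)/\log m)$ steps. ∎

**Corollary 6.3.** *Let $A$ have at most two nonzeros per row, and let the data be at most $U$ in absolute value. Each of the following can be done in $O(\log^\kappa m\,\log(mU/\varepsilon))$ time with $m^{O(1)}$ processors.*

(a) *Solve program (1) to accuracy $\varepsilon$.*

(b) *For the problem of minimizing $b\cdot f$ subject to $A^Tf=c$ and $0\le f\le u$, where $u>0$, either report correctly that it is infeasible, or find $0\le f\le u$ with $\|A^Tf-c\|_1\le\varepsilon$ and $b\cdot f\le b\cdot f'+\varepsilon$ for every feasible $f'$.*

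*Proof:* For (a), take $R=U$ and $u_e=(2nU^2+1)/\varepsilon$. A feasible $x'$ has $\operatorname{val}(x')=c\cdot x'\ge-nU^2$. So if $\operatorname{cost}(f)<-nU^2$, the program is infeasible. Otherwise $\operatorname{val}(x)\ge-nU^2-1$, which bounds the sum of the violations by $\varepsilon$. Also $c\cdot x\ge\operatorname{val}(x)\ge c\cdot x'-\varepsilon$.

For (b), take $R=(2mU^2+1)/\varepsilon$. If $\operatorname{val}(x)>mU^2$, the problem is infeasible. Otherwise $\operatorname{cost}(f)\le mU^2+1$, which gives $\|A^Tf-c\|_1\le\varepsilon$. Also $b\cdot f\le\operatorname{cost}(f)\le b\cdot f'+\varepsilon$. ∎

Now suppose the input, including $U$ and $\varepsilon$, is rational and has total length $\ell$. One step of Proposition 6.1 increases the lengths of numbers only polynomially. Indeed, it has a constant number of stages of linear algebra, and the vectors $h$ of Section 4 are combinations of the numbers $1/(2K^2W_k)$ with polynomially bounded integer coefficients.

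To stop this growth from compounding, we round after each step. A relative change of at most $1/(8m)$ in each slack preserves (10), because the proof achieved $1/4$. Since the new $\tau_e$ lie in $I$, one step multiplies each slack by a factor between $1/(12m^2)$ and $8m$. So all the iterates can be rounded to $\ell^{O(1)}$ bits. In the Boolean model the time is therefore $\log^{O(1)}\ell\cdot\log(mU/\varepsilon)$, with $\ell^{O(1)}$ processors. In particular, both problems of Corollary 6.3 are in NC whenever $U/\varepsilon\le2^{\log^{O(1)}\ell}$.

## 7. Computing a feasible solution

A point that nearly satisfies the inequalities may be far from the feasible region. The polygons of [21] remove this difficulty, at the price of more processors.

**Theorem 7.1.** *Let $X=\{x:Ax\le b\}$ be nonempty and bounded, with at most two variables per inequality. Let $\omega=\sum_i|c_i|(\max_Xx_i-\min_Xx_i)$. A point $x\in X$ with $c\cdot x\ge\max_{x'\in X}c\cdot x'-\varepsilon\omega$ can be found in time $\log^{O(1)}m\cdot\log(2/\varepsilon)$ with $m^{O(1)}n^{O(\log n)}$ processors, regardless of the magnitudes of the data.*

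*Proof:* Use Theorem 2.2 to find the range of each variable. Eliminate the variables that are constant on $X$, and translate and scale the others so that each range is $[-1,1]$. If $\omega=0$, any feasible point will do. Otherwise scale $c$ so that $\|c\|_1=1$, and thus $\omega=2$.

Compute the polygons $Q_{ij}$. Scale each of their inequalities so that the absolute values of its coefficients sum to $1$. All right-hand sides are then at least $-1$. Inequalities with right-hand side above $1$ hold throughout $[-1,1]^n$. Apply Corollary 6.3(a) to the others, with $U=1$. We obtain $\hat x\in[-1,1]^n$ that violates no inequality of any $Q_{ij}$ by more than $\varepsilon$, and whose value is at least the optimum over $X$ minus $\varepsilon$.

We claim that $X$ meets the box $B=\{x:\|x-\hat x\|_\infty\le\varepsilon\}$. Given the claim, Theorem 2.2 finds a point of $X\cap B$, and its value is within $2\varepsilon=\varepsilon\omega$ of the optimum.

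Each single bound defining $B$ is satisfied somewhere in $X$, since $\hat x_i$ lies in the range of $x_i$. Next, each $Q_{ij}$ meets the square that is the projection of $B$. By Helly's theorem it suffices to check this for three of the defining half-planes at a time. If at most one comes from the square, use the preceding remark. Otherwise at most one comes from $Q_{ij}$, and it meets the square because its normalized violation at the center is at most $\varepsilon$.

Now suppose $X\cap B=\emptyset$. Take a minimal infeasible subsystem of the inequalities defining $X$ and $B$, and suppose it involves $k$ variables. By Helly's theorem it has at most $k+1$ inequalities. At least two of these are bounds of $B$, so there are at most $2k$ occurrences of variables. By minimality, the subsystem is connected and every variable in it occurs with both signs. Hence every variable occurs exactly twice, and the subsystem consists of two bounds of $B$ joined by an admissible simple path. Its ends $x_i,x_j$ are distinct, because $B$ is nonempty. Eliminating the inner variables shows that the resultant is inconsistent with the two bounds. This is impossible, since $Q_{ij}$ satisfies the resultant and meets the square. ∎

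## 8. Exact optima

We return to polynomially many processors. Call the program "maximize $c\cdot x$ subject to $Ax\le b$" *boxed* if it has at most two variables per inequality and, for each $i$, both $x_i$ and $-x_i$ occur among the rows. Its feasible region then lies in $[-U,U]^n$. A *dual solution* is a vector $f\ge0$ with $A^Tf=c$.

**Definition 8.1.** Let $0<\delta\le1$ and $\Lambda=4nU^2/\delta$. A boxed program is *$\delta$-separated* if one of the following holds:

(a) Every $x$ violates some inequality by at least $\delta$.

(b) The program is feasible and has an optimal dual solution with entries at most $\Lambda/2$. Moreover, each row $e$ is either *loose*, meaning that $s_e(x)\ge\delta$ for some optimal $x$, or *tight*, meaning that $f_e\ge\delta$ for some such dual solution.

By complementary slackness, no row is both loose and tight, and every optimal dual solution vanishes on the loose rows.

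**Proposition 8.2.** *Given $\delta$ and a $\delta$-separated program, we can certify infeasibility or find the tight rows in $O(\log^\kappa m\,\log(mU/\delta))$ time with $m^{O(1)}$ processors.*

*Proof:* Let $V(b)$ be the maximum of $\operatorname{val}$ for $R=U$ and all $u_e=\Lambda$. In case (a), $V(b)\le-3nU^2$. Theorem 6.2 then gives $f$ with $\operatorname{cost}(f)<-nU^2$, which certifies infeasibility. In case (b), $V(b)$ is the optimum value of the program. Let $b^e$ be $b$ with entry $e$ decreased by $\delta$. If $e$ is loose, then $V(b^e)=V(b)$. If $e$ is tight, its dual solution shows that $V(b^e)\le V(b)-\delta^2$. Compute all these values in parallel, to within $\delta^2/4$. ∎

**Theorem 8.3.** *Consider a boxed program with integer data at most $U$ in absolute value, and let $\Delta$ be a given bound on the absolute values of the subdeterminants of $A$. In $O(\log^\kappa m\,\log(mU\Delta))$ time with $m^{O(1)}$ processors, we can find an exact optimal solution or certify infeasibility.*

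*Proof:* We first show that the program is $\delta$-separated for $\delta=1/((n+1)\Delta)$. By Cramer's rule, each extreme ray of $\{f\ge0:A^Tf=0\}$ has an integer generator with at most $n+1$ nonzero entries, each at most $\Delta$. If the program is infeasible, some such generator has $b\cdot f\le-1$, and (a) follows.

Suppose it is feasible. Dual vertices have entries at most $nU\Delta$. Positive entries of dual vertices, and positive slacks of primal vertices, are at least $1/\Delta$. So a row $e$ that is not loose holds with equality on the whole optimal face. By strict complementarity, some optimal dual solution then has $f_e>0$. Hence a vertex of the optimal dual face, or such a vertex plus one generator, is optimal and has $f_e\ge1/\Delta$. Its entries are at most $(nU+1)\Delta\le\Lambda/2$, and (b) follows.

Find the tight rows by Proposition 8.2. If all rows are tight, solve $Ax=b$. Otherwise, for each loose $e$, let $x^e$ maximize $\operatorname{val}$ for the right-hand side $b^e$ to within $\varepsilon=\delta^3/(3mU)$. Put $s'=b^e-Ax^e$. For every optimal dual solution $f$ with entries at most $\Lambda/2$,

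$$\varepsilon\ge V(b^e)-\operatorname{val}(x^e)=\sum_k\big(f_ks'_k+\Lambda\max(0,-s_k')\big).$$

Every term is nonnegative. It follows that $s'_k\ge-\varepsilon$ for all $k$, and that $|s'_k|\le\varepsilon/\delta$ for tight $k$. So the average of the $x^e$ has slack at least $\delta/m-\varepsilon$ on loose rows, and absolute slack at most $\varepsilon/\delta$ on tight rows.

Choose a largest nonsingular square submatrix of the tight rows, and adjust its variables to make its rows equalities. The tight rows are consistent as equations, so they all become equalities. Each variable moves by at most $n\Delta\varepsilon/\delta\le\varepsilon/\delta^2$. Hence the loose rows keep slack at least $\delta/m-3U\varepsilon/\delta^2=0$. The point is feasible, and it is optimal by complementary slackness. ∎

The next result makes no assumption about subdeterminants. The idea that random perturbation speeds up the termination of interior-point methods is due to Spielman and Teng [24]. Our estimates are isolation arguments, of the kind used for ordinary flows in [7].

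**Theorem 8.4.** *Consider a boxed program with a fixed matrix satisfying $\|a_e\|_\infty=1$ for all $e$. Let the entries of $b$ and $c$ be independent random variables in $[-1,1]$, with densities at most a given $\sigma\ge1$. With $m^{O(1)}$ processors, an exact optimal solution or a certificate of infeasibility can be found in expected time $O(\log^\kappa m\,\log(m\sigma))$.*

*Proof:* Almost surely, $c$ is not spanned by any $n-1$ rows, and the rows that hold with equality at any one point are independent. A feasible program then has unique optimal solutions $x$ and $f$, and the support of $f$ consists of $n$ independent rows. Consider three events.

(i) *The system is feasible for $b+\delta\mathbf 1$ but not for $b-\delta\mathbf 1$.* Lower the right-hand sides from the first vector to the second, one at a time. Given the other entries, feasibility is lost at row $e$ only if $b_e$ lies in a certain interval of length $2\delta$. So the probability is at most $2m\sigma\delta$.

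(ii) *The program is feasible, and some row has $f_e=0$ and $s_e(x)<\delta$.* Then $x$ is the unique optimum of the program without row $e$, which does not depend on $b_e$. This confines $b_e$ to an interval of length $\delta$. So the probability is at most $m\sigma\delta$.

(iii) *The program is feasible, and some row has $0<f_e<\delta$.* Fix $e$, $b$, and the entries of $c$ outside the support of $a_e$. If $f_e>0$, adding $\lambda a_e$ to $c$ with $\lambda>0$ keeps $x$ optimal and adds $\lambda$ to $f_e$. So the event meets each line parallel to $a_e$ in a set of diameter at most $\sqrt2\,\delta$. If $a_e$ has two nonzeros, the event therefore has area at most $4\delta$ in $[-1,1]^2$. If it has one, the event has length at most $\delta$. Summing over $e$, the probability is at most $4m\sigma^2\delta$.

Suppose none of these events occurs. If the system for $b+\delta\mathbf 1$ is infeasible, then case (a) of Definition 8.1 holds. Otherwise some $x'$ has all slacks at least $\delta$. Then $\delta\|f\|_1\le f\cdot s(x')=c\cdot(x-x')\le2n$, and case (b) holds. So the program is $\delta$-separated except with probability $7m\sigma^2\delta$.

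For $k=1,2,\dots$, run the algorithm of Proposition 8.2 with $\delta=2^{-k}/(7m\sigma^2)$. Stop if it certifies infeasibility, or if the rows it selects form a basis whose primal and dual solutions are both feasible. Either answer is correct. Attempt $k$ takes time $O(\log^\kappa m\,(k+\log(m\sigma)))$ and is needed with probability at most $2^{1-k}$. Summing over $k$ gives the bound. ∎

## 9. Directions for further work

Our results do not settle the question, raised in [21], whether exact feasibility with two variables per inequality is in NC. In the worst case that problem calls for polynomially many bits of accuracy, and we obtain them only $\Theta(\log m)$ at a time.

It would be interesting to know whether the lists of Section 5 can be made short enough for the total work to approach that of sequential algorithms. Another question is whether Theorem 5.2 extends to barriers for arbitrary convex constraints on two variables. This would cover flows with concave gains.

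## References

[1] R. K. Ahuja, D. S. Hochbaum and J. B. Orlin, "A cut-based algorithm for the nonlinear dual of the minimum cost network flow problem," *Algorithmica* **39** (2004) 189–208.

[2] A. Chatterjee, S. Ghosh, R. Gurjar, R. Raj and T. Thierauf, "Bipartite matching is in NC," preprint, 2026.

[3] L. Csanky, "Fast parallel matrix inversion algorithms," *SIAM J. Comput.* **5** (1976) 618–623.

[4] D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. A. Végh, "A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column," *Proc. 56th ACM Symposium on Theory of Computing*, 2024.

[5] S. I. Daitch and D. A. Spielman, "Faster approximate lossy generalized flow via interior point algorithms," *Proc. 40th ACM Symposium on Theory of Computing*, 2008.

[6] D. Dobkin, R. J. Lipton and S. Reiss, "Linear programming is log-space hard for P," *Information Processing Letters* **8** (1979) 96–97.

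[7] D. Gamarnik, D. Shah and Y. Wei, "Belief propagation for min-cost network flow: convergence and correctness," *Operations Research* **60** (2012) 410–428.

[8] L. M. Goldschlager, R. A. Shaw and J. Staples, "The maximum flow problem is log space complete for P," *Theoretical Computer Science* **21** (1982) 105–111.

[9] S. Goldwasser, Y. T. Kalai and G. N. Rothblum, "Delegating computation: interactive proofs for muggles," *J. ACM* **62** (2015), Article 27.

[10] D. S. Hochbaum, N. Megiddo, J. Naor and A. Tamir, "Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality," *Math. Programming* **62** (1993) 69–83.

[11] D. S. Hochbaum and J. Naor, "Simple and fast algorithms for linear and integer programs with two variables per inequality," *SIAM J. Comput.* **23** (1994) 1179–1192.

[12] D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *J. ACM* **37** (1990) 843–862.

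[13] O. H. Ibarra, S. Moran and L. E. Rosier, "A note on the parallel complexity of computing the rank of order n matrices," *Information Processing Letters* **11** (1980) 162.

[14] H. Ishikawa, "Exact optimization for Markov random fields with convex priors," *IEEE Trans. Pattern Anal. Mach. Intell.* **25** (2003) 1333–1336.

[15] S. Jiang, M. Kapralov, L. Li and A. Sidford, "Generalized flow in nearly-linear time on moderately dense graphs," arXiv:2510.17740, 2025.

[16] Y. T. Kalai, R. Raz and O. Regev, "On the space complexity of linear programming with preprocessing," *Proc. Innovations in Theoretical Computer Science*, 2016.

[17] R. M. Karp, E. Upfal and A. Wigderson, "Constructing a perfect matching is in Random NC," *Combinatorica* **6** (1986) 35–48.

[18] S. Kopparty and S. Saraf, "On the CGGRT criterion for detecting bipartite perfect matchings in NC," arXiv:2607.15554, 2026.

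[19] Y. T. Lee and A. Sidford, "Path finding II: an Õ(m√n) algorithm for the minimum cost flow problem," arXiv:1312.6713, 2013.

[20] M. Luby and N. Nisan, "A parallel approximation algorithm for positive linear programming," *Proc. 25th ACM Symposium on Theory of Computing*, 1993.

[21] G. S. Lueker, N. Megiddo and V. Ramachandran, "Linear programming with two variables per inequality in poly-log time," *SIAM J. Comput.* **19** (1990) 1000–1010.

[22] J. B. Orlin and C. Stein, "Parallel algorithms for the assignment and minimum-cost flow problems," *Operations Research Letters* **14** (1993) 181–186.

[23] C. Roos and J.-Ph. Vial, "A polynomial method of approximate centers for linear programming," *Math. Programming* **54** (1992) 295–305.

[24] D. A. Spielman and S.-H. Teng, "Smoothed analysis of termination of linear programming algorithms," *Math. Programming* **97** (2003) 375–404.
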